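# Finite-Dimensional Bayesian Smoothers That Cannot Be Parallelized in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Särkkä and García-Fernández showed that Bayesian filtering and smoothing are prefix sums of associative elements, which gives logarithmic span for linear/Gaussian and finite-state models. This paper asks whether every model with an exact finite-dimensional filter can be parallelized in time, by a scan or by any other exact method. The answer is no. We give a time-invariant scalar model whose filter is a gamma density with one varying parameter, and we determine its parallel complexity. We allow unlimited processors, free arithmetic and elementary functions, and in each step any smooth functions of $r$ real numbers. The marginal likelihood of $n$ measurements, and each single smoothing mean, then take exactly $\lceil (n-1)/r\rceil$ steps. The sequential recursion attains this number.

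## I. Introduction

On hardware with thousands of cores, running time is governed largely by span, the length of the longest sequence of dependent operations. The classical Bayesian filter and smoother are unfavorable in this respect, since $n$ measurements give $n$ dependent steps.

Särkkä and García-Fernández [1] attached to each measurement an element consisting of a conditional density and a likelihood. They defined an associative operator whose prefix sums are the filtering densities, so that a parallel scan [2] needs only $O(\log n)$ rounds of the operator. The construction is valid for general state-space models, but it becomes a finite algorithm only when the elements can be parameterized. This is the case for linear/Gaussian models [1] and finite-state models [3], the two best-known classes with exact finite-dimensional filters. Since Bayes' recursion is always linear up to normalization, one may suspect a general law. *If a model can be filtered exactly with a fixed number of parameters, can it also be filtered and smoothed exactly in sublinear span?*

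Later work has used exact scans for linear-fractional recursions [4], [5] and iterated linearization for other nonlinear recursions [6], [7]. It is recognized that a scan needs a compactly represented family of maps that is closed under composition [5], [7]. The lack of such a family does not, however, exclude other parallel algorithms.

The closest lower bound is due to Kung [8]. He showed that a rational recursion of degree above one can be accelerated by at most a constant factor using the four arithmetic operations. His degree argument fails once other functions are allowed. For instance, $\theta_k=y_k\theta_{k-1}^2$ becomes linear after taking logarithms. There are also time bounds for networks with prescribed activation functions [9]. Arbitrary smooth operations were studied by Abelson [10] and by Mount and Reiter [11], who bound how many numbers must be exchanged. For such operations we know of no superlogarithmic span bound for a recursion of linear work.

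This paper contributes a linear lower bound, with the exact constant, against arbitrary smooth operations. The operations may be tailored to the model and to $n$, and their number is unrestricted. We first show that any algorithm for a suitably transcendental recursion must reconstruct the intermediate values of that recursion. We then construct Bayesian filters of this type, some of them arbitrarily small perturbations of filters that have a $2\times2$ matrix scan. The bounds concern exact computation over the reals, which is the setting of [1].

The proof combines three classical ideas. Differential transcendence was brought into superposition problems by Hilbert and Ostrowski [12]. Their counting argument is not enough here, because our target is itself a short superposition of one-variable functions and additions. We instead linearize an algorithm with field derivations, a device familiar from Ax's work [13], and then apply Abel's elimination method for functional equations (see [14]).

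Section II fixes the computational model. Section III gives the general lower bound, and Section IV specializes it to gamma/exponential models. Section V contains an example and Section VI a discussion. The main proofs are in the appendices.

## II. Background

### A. Bayesian filtering by parallel scan

Consider a state-space model
$$x_k\sim p(x_k\mid x_{k-1}),\qquad y_k\sim p(y_k\mid x_k),\qquad k=1,\dots,n. \tag{1}$$
It has a *finite-dimensional filter* if $p(x_k\mid y_{1:k})$ is determined by a vector $\theta_k$ of fixed size that can be updated from $\theta_{k-1}$ and $y_k$.

In [1], the filtering element of a block of measurements is
$$a_i\otimes\cdots\otimes a_j=\big(p(x_j\mid y_{i:j},x_{i-1}),\ p(y_{i:j}\mid x_{i-1})\big). \tag{2}$$
We say that the elements have a *smooth parameterization of size $q$* if each is represented by $q$ real numbers, and if the initialization from $y_k$, the operator $\otimes$, and the extraction of the filtering mean are smooth maps. These maps may depend on $n$ and on the position in the scan. Smooth always means $C^\infty$. The Gaussian parameters $(A,b,C,\eta,J)$ of [1] are an example.

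### B. Smooth parallel programs

The following model includes such scans and many algorithms that are not scans. Fix an integer $r\ge1$.

**Definition 1.** A *program* on a nonempty open set $V\subset\mathbb R^n$ is a finite list of functions on $V$, called *nodes*. The first nodes are the inputs $y_1,\dots,y_n$. Each later node is $G(u)$, where $u$ is a tuple of earlier nodes and the *gate* $G$ is a smooth real function on an open set containing $u(V)$. Each gate has one of two labels.

- A *charged* gate has at most $r$ arguments and is otherwise arbitrary.
- A *free* gate has any number of arguments. At each point of its domain, its Taylor coefficients must generate a field of finite transcendence degree over $\mathbb Q$.

The *span* of a node is the largest number of charged gates on a dependency path ending at it. For a function $f$, $\operatorname{span}_r(f)$ is the least span of a node equal to $f$, over all programs on all nonempty open subsets of the domain of $f$.

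Free gates include real constants, rational functions, square roots, $\exp$, $\log$, and the trigonometric and error functions. They are closed under composition, differentiation, and the implicit function theorem. Matrix products, inverses, determinants, and Cholesky factorizations of any size therefore cost nothing. A charged gate can be any smooth function of $r$ numbers, even one defined by an intractable integral.

The *sensitivity* of a node to a gate is the derivative of the node with respect to an additive perturbation of that gate's output. It is a smooth function on $V$, given by the chain rule.

### C. Differential transcendence

A real analytic function $\Psi$ on an open interval is *differentially algebraic* if $Q(\Psi,\Psi',\dots,\Psi^{(l)})\equiv0$ for some nonzero real polynomial $Q$. Otherwise it is *differentially transcendental*.

The derivatives of a differentially algebraic function generate a field of finite transcendence degree over $\mathbb Q$. Consequently these functions form a vector space and are admissible as free gates. Hölder's theorem [15] states that the gamma function is differentially transcendental. The same then holds for $\Gamma'/\Gamma$, since an equation for it would give one for $\Gamma$.

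## III. Span of general recursions

In this section we identify a class of computations that no program can shorten by more than the factor $r$.

### A. Chains

**Definition 2.** A program on $U\subset\mathbb R^n$ is a *chain of length $m\ge1$* for a node $f$ if its charged gates are one-variable gates $\Psi_1(z_1),\dots,\Psi_m(z_m)$ and, with $z_{m+1}=f$, the following hold.

- (C1) Each $\Psi_j$ is real analytic and differentially transcendental.
- (C2) The gradients $\nabla z_1,\dots,\nabla z_m$ are linearly independent throughout $U$.
- (C3) For $j<k\le m+1$, the sensitivity of $z_k$ to the gate $\Psi_j$ vanishes nowhere on $U$.

The functions $\Psi_j$ may coincide. The free part of the chain is unrestricted and may carry a state of any dimension.

### B. Lower bound

The main step is that a competing program cannot bypass any intermediate value of a chain.

**Lemma 3.** *Consider a chain on $U$, and let $1\le j<k\le m+1$. Suppose that a program on $V\subset U$ has $z_k$ as a node. Then it has a charged gate with arguments $u$ such that $z_j=H(u)$ on a nonempty open subset of $V$, for some smooth $H$.*

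The arguments of one charged gate can determine at most $r$ of the $z_j$. Applying Lemma 3 repeatedly gives the following.

**Theorem 4.** *If $f:U\to\mathbb R$ has a chain of length $m$, then*
$$\operatorname{span}_r(f)\ge\lceil m/r\rceil .$$

Lemma 3 and Theorem 4 are proved in Appendix I.

### C. Additional aspects

Branching and data-dependent addressing do not help. Suppose that an algorithm for $f$ has countably many execution traces, each a straight-line computation with the gates of Definition 1. By Baire's theorem, the inputs that follow some one trace are dense in an open set. Near one such input in that set, the trace is a program, and it equals $f$ by continuity. Theorem 4 applies to it.

Some smoothness is necessary. With merely continuous gates, Kolmogorov's superposition theorem [16] gives span two for every continuous function on a cube, already for $r=1$.

Nesting a differentially transcendental function is not by itself an obstruction. Near a fixed point with multiplier $0<a<1$, Koenigs' linearization [17] writes the $n$-fold iterate of an analytic map as $\sigma^{-1}(a^n\sigma(\theta))$, which has span two. Condition (C2) excludes this case. In a filter it holds because each step receives a new measurement.

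## IV. Gamma/exponential filter and smoother

We now realize chains as exact filters of time-invariant models with transition and measurement densities.

Let $S(t)$ be a subordinator, that is, a nondecreasing Lévy process started at zero, and assume that it is not identically zero. Its Laplace exponent $\Psi$ is given by [18, Ch. III]
$$\mathbb E\,e^{-\theta S(t)}=e^{-t\Psi(\theta)},\qquad \Psi(\theta)=c\theta+\int_0^\infty(1-e^{-\theta s})\,\Pi(\mathrm ds). \tag{3}$$
Here $c\ge0$, and $\Pi$ can be any measure with $\int\min(1,s)\,\Pi(\mathrm ds)<\infty$. On $(0,\infty)$, $\Psi$ is analytic, with $\Psi>0$ and $\Psi'>0$.

Take independent copies $S_k$ of $S$ and independent uniform variables $U_k$ on $(0,1)$. The model is
$$x_k=\inf\{t:S_k(t)>U_kx_{k-1}\},\qquad p(y_k\mid x_k)=x_ke^{-x_ky_k},\quad y_k>0, \tag{4}$$
with $p(x_0)=\theta_0^2x_0e^{-\theta_0x_0}$ for a fixed $\theta_0>0$. Thus $x_k$ is a fluctuating rate and $y_k$ is an observed waiting time.

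For $\Psi(\theta)=c\theta$ this is a classical beta–gamma model of the kind in [19], [20]. Laplace transforms were used to study finite-dimensional filters in [21]. The first-passage step in (4) lets us choose $\Psi$ freely.

### A. Gamma/exponential filtering

**Lemma 5.** *Model (4) has a transition density. Its filtering densities are*
$$p(x_k\mid y_{1:k})=\theta_k^2x_ke^{-\theta_kx_k},\qquad \theta_k=\Psi(\theta_{k-1})+y_k, \tag{5}$$
*and its marginal likelihood is*
$$p(y_{1:n})=\prod_{k=1}^n\frac{\Psi(\theta_{k-1})}{\theta_k^2}. \tag{6}$$

The sequential filter therefore stores one number and evaluates $\Psi$ once per step.

**Theorem 6.** *If $\Psi$ is differentially transcendental, then for all $n\ge2$ and $r\ge1$,*
$$\operatorname{span}_r(\theta_n)=\left\lceil\frac{n-1}{r}\right\rceil .$$

Both results are proved in Appendix II. In the cost model of Definition 1 the hypothesis is also necessary, since otherwise $\Psi$ is a free gate.

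**Corollary 7.** *Under the same hypothesis, any smooth parameterization of the elements (2) has size*
$$q\ge\frac{n-1}{2\lceil\log_2n\rceil+4}.$$

Indeed, initialization, up-sweep, and extraction of the mean $2/\theta_n$ form a program with $r=2q$ and span at most $\lceil\log_2n\rceil+2$. The filter has one parameter, but the elements need almost as many parameters as there are measurements.

### B. Gamma/exponential smoothing

**Lemma 8.** *The smoothing means $\mu_k=\mathbb E[x_k\mid y_{1:n}]$ satisfy $\mu_n=2/\theta_n$ and, for $1\le k<n$,*
$$\mu_k=\frac2{\theta_k}+\Psi'(\theta_k)\left(\mu_{k+1}-\frac1{\Psi(\theta_k)}\right). \tag{7}$$

This has the Rauch–Tung–Striebel form with gain $\Psi'(\theta_k)$. Once the filter is known, it can be evaluated by an affine scan as in [1]. One might hope that a different smoother could avoid the filtering pass, but this is impossible even for a single mean.

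**Theorem 9.** *If $\Psi$ is differentially transcendental, then for all $n\ge2$, $r\ge1$, and $1\le k\le n$,*
$$\operatorname{span}_r(\mu_k)=\operatorname{span}_r\big(p(y_{1:n})\big)=\left\lceil\frac{n-1}{r}\right\rceil .$$
*One program attains this value for all these quantities simultaneously.*

The proofs are in Appendix II.

### C. Rational filters

When no operations are free, the obstruction also occurs at any fixed horizon for rational filters. Consider
$$\Psi_b(\theta)=\sum_{i=1}^M\frac{b_i\theta}{\theta+i},\qquad b\in(0,\infty)^M, \tag{8}$$
the exponent of a compound Poisson process whose jumps are a mixture of exponentials.

**Theorem 10.** *For all $n\ge2$ and $r\ge2$ there is $M_0$ such that, for $M\ge M_0$ and Lebesgue-almost every $b$, every program without free gates that computes $\theta_n$ for $\Psi_b$ has span at least $\lceil(n-1)/r\rceil$.*

The gates are still arbitrary smooth functions of $r$ variables. The proof is in Appendix III.

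## V. Example

To illustrate the results, take $\alpha\ge0$, $\beta>0$, $\varepsilon\ge0$, and
$$\Psi(\theta)=\frac{\beta\theta}{1+\alpha\theta}+\varepsilon\mathcal H(\theta),\qquad 
\mathcal H(\theta)=\int_0^\infty\frac{1-e^{-\theta s}}{e^s-1}\,\mathrm ds=\frac{\Gamma'(1+\theta)}{\Gamma(1+\theta)}+\gamma,$$
where $\gamma$ is Euler's constant. Both terms have the form (3).

For $\varepsilon=0$, recursion (5) is the linear-fractional map with matrix
$$\begin{pmatrix}\beta+\alpha y_k&y_k\\ \alpha&1\end{pmatrix}.$$
A scan of these matrices, followed by a scan of (7), gives all filtering densities and smoothing means. It uses $O(n)$ arithmetic operations in $O(\log n)$ rounds.

For every $\varepsilon>0$, Hölder's theorem shows that $\Psi$ is differentially transcendental, so Theorems 6 and 9 apply. For a sense of scale, a Gaussian element of the four-state tracking model in [1] has 44 parameters, and its operator has $r=88$ arguments. With $n=2^{20}$ measurements, the up-sweep reaches the last filtering density in 20 rounds. The present scalar model needs 11,916 rounds with the same $r$, however the gates are designed.

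The hard case is the usual one. For any Laplace exponent $\Psi_0$, the function $\Psi_0+\varepsilon\mathcal H$ is differentially algebraic for at most one $\varepsilon$. Two such values would make $\mathcal H$ differentially algebraic.

## VI. Conclusion and Discussion

We have shown that an exact finite-dimensional Bayesian filter need not admit temporal parallelization. For model (4) with a differentially transcendental exponent, the fastest smooth program for the filter, the likelihood, or any smoothing mean runs the ordinary recursion in blocks of $r$ steps. The prefix-sum identities of [1] still hold for this model, but their elements are necessarily large. The logarithmic span of the Kalman and finite-state smoothers thus reflects more than the finite dimension of their filters.

Two limitations should be stated. First, the bounds do not exclude fast approximations, such as a fixed number of the iterations in [6], [7] or a discretization of the state. They show that no choice of coordinates, special functions, or number of processors makes such a method exact in sublinear span. The best trade-off between accuracy, work, and span is not determined here.

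Second, when all gates are charged, we have no linear bound for one fixed elementary exponent such as $\log(1+\theta)$. Theorem 10 needs a number of parameters that grows with $n$.

## Appendix I

This appendix proves Lemma 3 and Theorem 4, starting from an auxiliary result on formal power series.

### A. Elimination lemma

Let $\mathcal O=\mathbb R[[t_1,\dots,t_n]]$, with fraction field $\mathcal K$. A series is *centered* if its constant term is zero. A formal vector field is an operator $\sum_i\xi_i\,\partial/\partial t_i$ with $\xi_i\in\mathcal O$. It acts on $\mathcal K$ by the quotient rule.

**Lemma 11.** *Let $z\in\mathcal O$ be nonzero and centered, and let $0\ne\lambda\in\mathcal O$. For $g=1,\dots,s$, let $\lambda_g\in\mathcal O$, let $u_g$ be a tuple of at most $r$ centered series, and let $X_g$ be a formal vector field with $X_gu_g=0$ and $X_gz=1$. Let $\mathcal W$ be the real vector space of one-variable formal series $h$ such that*
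$$\lambda\,h(z)=\sum_{g=1}^s\lambda_gH_g(u_g) \tag{9}$$
*for some formal series $H_g$. Then $\dim\mathcal W\le N(s,r)$, a finite number depending only on $s$ and $r$.*

*Proof.* We transform (9) through relations of the form
$$\sum_{l=0}^{d}b_l\,h^{(l)}(z)=\sum_g\sum_{|\nu|\le d}a_{g,\nu}\,(\partial^\nu H_g)(u_g),\qquad b_d\ne0. \tag{10}$$
The coefficients lie in $\mathcal K$ and do not depend on $h$ or the $H_g$. Initially $d=0$.

Take the smallest $g$ that has a nonzero coefficient, and call one such coefficient $a$. Divide (10) by $a$ and apply $X_g$. The result has the form (10) with $d+1$ in place of $d$. Its leading coefficient is $b_d/a\ne0$, because $X_gz=1$.

Since $X_g$ annihilates every series in $u_g$, each $a_{g,\nu}$ is simply replaced by $X_g(a_{g,\nu}/a)$. The chosen coefficient becomes zero, and no zero coefficient of this $g$ becomes nonzero. Smaller indices, which have no terms, acquire none.

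Hence an index that is reached at order $d$ is eliminated in at most $\binom{d+r}{r}$ steps. After all indices are eliminated we have
$$\sum_{l=0}^db_l\,h^{(l)}(z)=0\quad\text{for all }h\in\mathcal W,\qquad b_d\neq0,$$
with $d$ bounded in terms of $s$ and $r$.

For any $h_0,\dots,h_d\in\mathcal W$, the matrix $\big(h_i^{(l)}(z)\big)$ is therefore singular. Substitution of a nonzero centered series is injective, so the Wronskian of $h_0,\dots,h_d$ is zero. Formal series over $\mathbb R$ with zero Wronskian are linearly dependent over $\mathbb R$. Thus $\dim\mathcal W\le d$. ∎

### B. Proof of Lemma 3

Call the competing program $P$.

*1) Vector fields.* The rank of a smooth map is locally constant on a dense open set. Shrink $V$ so that, for every charged gate $g$ of $P$ with arguments $u_g$, the maps $u_g$ and $(u_g,z_j)$ have constant rank. Locally, choose a maximal subtuple $u_g'$ with independent gradients. All components of $u_g$ are then locally functions of $u_g'$.

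If the two ranks agree for some $g$, then $z_j$ is also locally a smooth function of $u_g'$, and the lemma holds. Suppose, for a contradiction, that they differ for every $g$.

Then $(u_g',z_j)$ extends to a local coordinate system. In it, $X_g=\partial/\partial z_j$ satisfies
$$X_gu_g=0,\qquad X_gz_j=1. \tag{11}$$
By (C2), such a field also exists for each chain gate $\Psi_i$ with $i\neq j$, whose argument is $z_i$. Let $\mathcal G$ consist of these chain gates and the charged gates of $P$. Shrink $V$ so that (11) holds on $V$ for all $g\in\mathcal G$.

*2) Base point.* For each nonzero polynomial $Q$ over $\mathbb Q$, the analytic function $Q(\Psi_j,\Psi_j',\dots)$ is not identically zero by (C1), so it has countably many zeros. There are countably many $Q$. Since $z_j(V)$ is open, we can choose $y^*\in V$ such that the numbers
$$c_l=\Psi_j^{(l)}(z_j(y^*))/l!,\qquad l\ge1,$$
are algebraically independent over $\mathbb Q$.

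For each node $v$ of either program, let $\bar v$ be the Taylor series of $v-v(y^*)$ in $t=y-y^*$. For a gate with $v=G(u)$, let $\bar G$ be its Taylor series at $u(y^*)$ with the constant term removed. Then $\bar v=\bar G(\bar u)$, and the Taylor series of the fields $X_g$ satisfy (11) formally. Convergence is not needed.

*3) Derivations.* Let $F\subset\mathbb R$ be the field generated by the coefficients of $\bar G$ for all free gates of both programs. It has finite transcendence degree over $\mathbb Q$. Hence there is an infinite set $I$ such that $(c_l)_{l\in I}$ is algebraically independent over $F$.

For each $i\in I$ there is a derivation $\delta_i:\mathbb R\to\mathbb R$, that is, an additive map obeying the product rule, such that
$$\delta_i|_F=0,\qquad\delta_ic_i=1,\qquad\delta_ic_l=0\quad(l\in I,\ l\ne i).$$
This is because values can be prescribed freely on a transcendence basis, and in characteristic zero derivations extend through algebraic extensions [22, Ch. VIII, §5].

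Let derivations act on series coefficient by coefficient. The series $h_i=\delta_i\bar\Psi_j$, $i\in I$, are linearly independent over $\mathbb R$, as their coefficients at the positions in $I$ show.

*4) Linearization.* Each coefficient of $\bar G(\bar u)$ is an integer polynomial in finitely many coefficients of $\bar G$ and $\bar u$. The product rule therefore gives
$$\delta\bar v=(\delta\bar G)(\bar u)+\sum_p(\partial_p\bar G)(\bar u)\,\delta\bar u_p$$
for any derivation $\delta$. At the inputs, $\delta\bar y_p=\delta t_p=0$. By induction along either program,
$$\delta\bar z_k=\sum_g\lambda_g\,(\delta\bar G_g)(\bar u_g), \tag{12}$$
where $g$ runs over the gates of that program and $\lambda_g$ is the Taylor series of the sensitivity of $z_k$ to $g$.

The left side of (12) is the same for both programs. For $\delta=\delta_i$, the free gates contribute zero. Equating the two expressions and isolating the chain gate $\Psi_j$ gives
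$$\lambda\,h_i(\bar z_j)=\sum_{g\in\mathcal G}\pm\lambda_g\,(\delta_i\bar G_g)(\bar u_g).$$
Here $\lambda\ne0$ by (C3), and $\lambda$, $\lambda_g$, and the signs do not depend on $i$. By (11) and Lemma 11, all the $h_i$ lie in a space of dimension at most $N(|\mathcal G|,r)$. This contradicts step 3. ∎

### C. Proof of Theorem 4

For $1\le k\le m$ and $T\ge1$, say that $z_k$ is *exposed at level $T$* if, on some nonempty open subset of $U$, it is a smooth function of at most $r$ nodes of a program, each of span at most $T-1$. We prove by induction on $T$ that this implies $k\le rT$.

Let $z_k=H(u)$ be such a representation. The claim is immediate if $k\le r$, so assume $k>r$. Shrink the open set so that $u$ and the maps $(u,z_i)$, $k-r\le i<k$, have constant rank.

The gradients of $u$ span a space of dimension at most $r$ that contains $\nabla z_k$. By (C2), it cannot contain all $r+1$ gradients $\nabla z_{k-r},\dots,\nabla z_k$. Thus, for some $j$ with $k-r\le j<k$, the gradient $\nabla z_j$ lies outside this space at every point of the open set.

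Apply Lemma 3 to the program consisting of the nodes $u$, their ancestors, and one final charged gate $H$. Locally, $z_j$ is a function of the arguments of one of its charged gates. By the choice of $j$, this is not the final gate. Its output therefore has span at most $T-1$.

For $T=1$ this is impossible, which proves the base case. For $T\ge2$ it shows that $z_j$ is exposed at level $T-1$. The induction hypothesis gives $k-r\le j\le r(T-1)$, as claimed.

Finally, suppose that a program computes $f$ with span $T$, and delete the gates that do not lead to $f$. Lemma 3 with $k=m+1$ and $j=m$ shows that $T\ge1$ and that $z_m$ is exposed at level $T$. Hence $m\le rT$. ∎

## Appendix II

This appendix proves Lemmas 5 and 8 and Theorems 6 and 9.

### A. Proof of Lemma 5

Let $E>0$ have a density and be independent of $S$, and put $\tau=\inf\{t:S(t)>E\}$. By right continuity,
$$\{S(t)<E\}\subset\{\tau>t\}\subset\{S(t)\le E\},$$
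so $\mathbb P(\tau>t)=\mathbb P(S(t)<E)$.

Taking $E=U_kx$ gives
$$\mathbb P(x_k>t\mid x_{k-1}=x)=\mathbb E\,(1-S(t)/x)^+.$$
Over a time increment $h$, this changes by at most
$$\mathbb E\min(1,S(h)/x)\le2\,\mathbb E\big(1-e^{-S(h)/x}\big)\le2h\Psi(1/x).$$
The survival function is Lipschitz, equals one at zero, and tends to zero at infinity. Hence a transition density exists.

Now assume (5) at time $k-1$. Given $y_{1:k-1}$, the variable $E=U_kx_{k-1}$ has density
$$\int_v^\infty x^{-1}\theta_{k-1}^2xe^{-\theta_{k-1}x}\,\mathrm dx=\theta_{k-1}e^{-\theta_{k-1}v},\qquad v>0.$$
Therefore
$$\mathbb P(x_k>t\mid y_{1:k-1})=\mathbb E\,e^{-\theta_{k-1}S(t)}=e^{-t\Psi(\theta_{k-1})}.$$
Multiplying this exponential predictive density by the likelihood gives $\Psi(\theta_{k-1})x_ke^{-\theta_kx_k}$. Its integral is $\Psi(\theta_{k-1})/\theta_k^2$, which proves (5) and (6). ∎

### B. Proof of Theorem 6

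On $(0,\infty)^n$, recursion (5) is a program whose charged gates are $\Psi(\theta_1),\dots,\Psi(\theta_{n-1})$, since $\Psi(\theta_0)$ is a constant. Condition (C1) is the hypothesis. The Jacobian of $y_{1:n}\mapsto\theta_{1:n}$ is unit triangular, which gives (C2). The sensitivity of $\theta_k$ to the $j$th gate is $\prod_{i=j+1}^{k-1}\Psi'(\theta_i)>0$, which gives (C3). Theorem 4 with $m=n-1$ yields the lower bound.

For the upper bound, note that $\theta_1$ has span zero. Suppose that $\theta_j$ has span $T$. For $0\le i<r$, both $\Psi(\theta_{j+i})$ and $\Psi'(\theta_{j+i})$ are smooth functions of the at most $r$ nodes $\theta_j,y_{j+1},\dots,y_{j+i}$. They are thus available with span $T+1$, and free additions give $\theta_{j+1},\dots,\theta_{j+r}$. After $\lceil(n-1)/r\rceil$ rounds we have every $\theta_k$, and also $\Psi(\theta_k)$ and $\Psi'(\theta_k)$ for $k<n$. ∎

### C. Proofs of Lemma 8 and Theorem 9

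We have $p(y_{1:n})=\mathbb E\prod_kx_ke^{-x_ky_k}$, where the expectation is over the prior trajectory. The integrand and its first derivatives in $y$ are bounded uniformly in the trajectory, locally in $y\in(0,\infty)^n$. Differentiating under the expectation gives
$$\mu_k=-\frac{\partial}{\partial y_k}\log p(y_{1:n}).$$
Inserting (6) and $\partial\theta_j/\partial y_k=\prod_{i=k}^{j-1}\Psi'(\theta_i)$ for $j\ge k$ proves Lemma 8.

The upper bound in Theorem 9 follows by applying (6) and (7), which are free, to the outputs of the program in Section B of this appendix.

For the lower bound, we first observe that differentiation does not increase span. For every node $v=G(u)$, adjoin the nodes $(\partial_pG)(u)$ with the same label as $G$. Then
$$\partial_nv=\sum_p(\partial_pG)(u)\,\partial_nu_p,\qquad\partial_n=\partial/\partial y_n,$$
is obtained with free gates. By induction, its span is at most that of $v$.

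By (7), $\mu_k=A+2B/\theta_n$, where $A$ and $B=\prod_{i=k}^{n-1}\Psi'(\theta_i)>0$ do not depend on $y_n$. Since $\partial_n\theta_n=1$, this and (6) give
$$\theta_n=-\frac{2\,\partial_n\mu_k}{\partial_n^2\mu_k}=-\frac{2\,p(y_{1:n})}{\partial_np(y_{1:n})},$$
with nonzero denominators. A program for $\mu_k$ or for the likelihood therefore yields one for $\theta_n$ with no larger span. Theorem 6 completes the proof. ∎

## Appendix III

This appendix proves Theorem 10. Put $M_0=N(r^n+n,r)+2$, with $N$ from Lemma 11 taken nondecreasing in its first argument. Almost every $b$ has coordinates that are algebraically independent over $\mathbb Q$. Fix such a $b$.

At any $\theta^*>0$, the Taylor coefficients of (8) are
$$c_l=(-1)^{l+1}\sum_{i=1}^M\frac{i\,b_i}{(\theta^*+i)^{l+1}},\qquad l\ge1.$$
The equations for $l=1,\dots,M$ form a scaled Vandermonde system, which is invertible over $\mathbb Q(\theta^*)$. Thus every $b_i$ lies in $\mathbb Q(\theta^*,c_1,\dots,c_M)$. It follows that at least $M-1$ of the $c_l$ are algebraically independent over $\mathbb Q$.

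Suppose that a program without free gates computes $\theta_n$ with span $T<\lceil(n-1)/r\rceil$. After unused gates are deleted, it has at most $r^n$ gates. The same is true of every program formed from it in the proof of Theorem 4, since each has no free gates and has span at most $T$.

Repeat the proof of Lemma 3 for these programs, with recursion (5) in the role of the chain. Conditions (C2) and (C3) hold as before. The only free gates are the additions and the constant in (5), whose centered series have integer coefficients, so $F=\mathbb Q$.

In place of (C1), use any base point and the $M-1$ independent coefficients found above. Step 3 produces $M-1$ linearly independent series $h_i$. Step 4 places them in a space of dimension at most $N(r^n+n,r)<M-1$, which is again a contradiction.

The conclusion of Lemma 3 therefore holds for all these programs. The proof of Theorem 4 then gives $n-1\le rT$, contrary to the choice of $T$. ∎
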